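# Random Arrays of $L$ Antennas Satisfy the Restricted Isometry Property up to Order $L^{3/2}$: Theory and Application to Low Precision Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interferometer with $L$ antennas records about $L^2$ visibilities. Thresholding algorithms for such data are analyzed under the assumption that the measurement matrix has the Restricted Isometry Property (RIP). For randomly placed antennas, this assumption has been verified only for fewer than $L$ sources. Does a random array recover every sky with many more sources than antennas? We show that it does. Up to logarithmic factors, its restricted isometry constant of order $s$ is at most $\sqrt s/L+s/L^{3/2}$. This is optimal for $s\le L$, and it lowers the number of random antennas that guarantees uniform recovery from about $s$ to about $s^{2/3}$. The result also covers the random scattering matrix of Hügel, Rauhut and Strohmer, whose RIP was posed as an open problem, and it has a counterpart for MIMO radar. As an application, we prove that quantized Iterative Hard Thresholding recovers all skies in this range from one-bit roundings of the steering vectors, with vanishing relative error. The range between $L^{3/2}$ and $L^2$ remains open.

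## I. Introduction

Correlating $L$ antennas in pairs gives $M=L(L-1)$ Fourier samples of the sky. If these samples were placed independently, compressive sensing would recover every sky with nearly $M$ point sources. However, they are determined by only $L$ positions, so neither the rows nor the columns of the measurement matrix are independent.

Gürel et al. [1] found experimentally that Iterative Hard Thresholding (IHT) recovers radio images even from a coarsely quantized matrix. Their guarantee assumes the RIP, and they leave for future work how the antennas and the image grid can be used to ensure it. The same question arises in radar. Hügel, Rauhut and Strohmer [2] recover a fixed scene with nearly $L^2$ targets, and state that the RIP of their matrix is open. Rossi, Haimovich and Eldar [3] obtain uniform recovery through coherence, which stops at $s\approx L$. To our knowledge, no earlier RIP bound for random arrays passes this point (Table I).

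**Table I.** Guarantees for $L$ random antennas, with logarithmic factors omitted.

| | Sparsity | All skies at once | Bound on $\delta_s$ |
|---|---|---|---|
| Hügel et al. [2] | $L^2$ | no | none |
| Rossi et al. [3] | $L$ | yes | $s/L$ |
| **This work** | $L^{3/2}$ | yes | $\sqrt s/L+s/L^{3/2}$ |

*Summary of technical contributions.* Theorem 1 proves the last row of the table. Theorem 2, one of its ingredients, extends the Rudelson–Vershynin theorem from independent rows to independent blocks of rows: a block of coherence $\mu$ is worth $1/\mu$ rows. Theorem 3 is a guarantee for quantized IHT on interferometric data that assumes no RIP and reuses the same two roundings in every iteration.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The entrywise product is $A\circ B$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. We set

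$$\|A\|_{(s)}=\max_{|S|\le s}\|A_{S,S}\|,\qquad \delta_s(\Phi)=\|\Phi^*\Phi-I\|_{(s)}.$$

The operator $H_s$ keeps the $s$ entries of largest modulus, and $x^s=H_s(x)$. For a random variable $Y$, let $\mathbb E_pY=(\mathbb E|Y|^p)^{1/p}$. The constants $c,C$ and those hidden in $\lesssim$ are absolute. Throughout, $N\ge L\ge3$, the failure probability is $\eta\in(0,1)$, and

$$\lambda=\ln L,\qquad \ell=\ln(N/\eta).$$

### A. Background and Problem Definition

The antenna positions $a_1,\dots,a_L$ are independent copies of a random point $a$. An antenna at $a$ sees pixel $t$ with phase $\varphi_t(a)$, for $1\le t\le N$. We assume

$$|\varphi_t(a)|=1,\qquad \mathbb E\,\overline{\varphi_t(a)}\varphi_r(a)=0\quad(t\ne r).\tag{1}$$

The standard example has $a$ uniform on the aperture $[0,1]^2$ and $\varphi_t(a)=e^{2\pi\mathrm i\langle k_t,a\rangle}$, with distinct $k_t\in\mathbb Z^2$.

The *steering matrix* $U\in\mathbb C^{L\times N}$ has entries $U_{it}=\varphi_t(a_i)$. The *visibility matrix* $\Phi=\Phi(U)$ has one row for each ordered pair of distinct antennas:

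$$\Phi(U)_{(i,j),t}=\frac{U_{it}\overline{U_{jt}}}{\sqrt M},\qquad i\ne j.\tag{2}$$

We observe $y=\Phi x+e$, where $x$ is the sky and $e$ is noise. We want one draw of the array to work for all $x$ and $e$.

The *scattering matrix* of [2] is $\Psi_{(i,j),t}=U_{it}U_{jt}/L$, with all $L^2$ pairs included. For this matrix we assume, as in [2], that the functions $\varphi_t^2$ also satisfy (1). This holds in the standard example.

### B. Related work

Compressive sensing with random arrays was studied by Fannjiang, Strohmer and Yan [4], and then in [2], [3]. Guarantees for compressive radio interferometry such as [1], [5] take an RIP of the visibility sampling as a hypothesis.

These matrices are Khatri–Rao products. Khanna and Murthy [6] bound the isometry constant of such a product by the square of the larger constant of its factors, which is informative only for $s\le L$. Fengler and Jung [7] reach order nearly $L^2$ when the factor has independent subgaussian columns. Steering vectors do not have this independence. Passing $s\approx\sqrt M$ with little randomness is a familiar difficulty. For freely designed deterministic matrices, Kümmerle and Mixon [8] reach order $M^{2/3-o(1)}$.

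Our proofs build on the method of Rudelson and Vershynin [9], which combines symmetrization, Maurey's random sparsification and chaining. Chaining a chaos in both the Frobenius and operator norms is due to Talagrand [10], and was applied to the RIP by Rauhut, Romberg and Tropp [11]. The new ingredients are two covering estimates, obtained by evaluating a quadratic form at two independent sparsifications of the same vector. This borrows the double sampling that [1] and [12] use to make quantized gradients unbiased.

## II. Background: Recovery Guarantees and Obstructions

### A. Recovery Guarantees

Suppose that $\|e\|\le\sigma$, and let $\hat x$ minimize $\|z\|_1$ subject to $\|\Phi z-y\|\le\sigma$. For any matrix with $\delta_{2s}<4/\sqrt{41}$, and for all $x$ and $e$,

$$\|\hat x-x\|\lesssim \frac{\|x-x^s\|_1}{\sqrt s}+\sigma\tag{3}$$

by [13, Theorem 6.12]. The guarantee in [2, Theorem 2.1] holds for a fixed $x$ when $L^2\ge Cs\ell^2$. Its error bound exceeds (3) by a factor $\sqrt s$.

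The analysis in [1] uses the minimum $\alpha_s$ and the maximum $\beta_s$ of $\|\Phi x\|$ over $s$-sparse unit vectors. It requires $\beta_{2s}/\alpha_{2s}-1\le1/24$, which follows from $\delta_{2s}\le1/25$.

### B. Two Obstructions

**Lemma 1.** *Let $s\le N$.*

*(a) Every $M\times N$ matrix with unit columns and $N\ge2M$ has $\delta_s\ge\sqrt{(s-1)/(2M)}$.*

*(b) If the $L$ autocorrelation rows $i=j$ are added to (2), then $\beta_s/\alpha_s\ge\sqrt{s/L}$ for every array.*

*Proof.* (a) This is Welch's argument. The Gram matrix $G$ has trace $N$ and rank at most $M$, so $\|G\|_F^2\ge N^2/M$. Its off-diagonal entries therefore have mean square at least $1/(2M)$. Some set $S$ of size $s$ then satisfies
$$s\|G_{S,S}-I\|^2\ge\|G_{S,S}-I\|_F^2\ge s(s-1)/(2M).$$

(b) Omit the factor $M^{-1/2}$. Each column has norm $L$, so $\alpha_s\le L$. A vector with $s$ entries equal to $s^{-1/2}$ gives the value $\sqrt s$ in each autocorrelation row, so $\beta_s^2\ge Ls$. ∎

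Thus the RIP of order much larger than $L$ is false for the $L^2$-row matrix formulated in [1]. We will see that deleting the autocorrelations is enough to repair it.

## III. Restricted Isometry of Random Arrays and Low Precision Recovery

### A. The Algorithm

Let $Q(\cdot,b)$ be the stochastic quantizer of [1]. It rounds a number in $[-1,1]$ without bias to one of its two neighbors among $2^b$ equally spaced points, which include $\pm1$. We apply it independently to the real and imaginary part of every entry.

We quantize the steering matrix and form the visibility matrix from the result. Draw two independent roundings $U^{(1)},U^{(2)}$ of $U$ with $b$ bits, and put $\Phi_k=\Phi(U^{(k)})$. Also draw $\hat y=\|y\|_\infty Q(y/\|y\|_\infty,b_y)$, with $\hat y=0$ if $y=0$. Starting from $x^{[0]}=0$, iterate

$$x^{[n+1]}=H_s\big(x^{[n]}+\Phi_1^*(\hat y-\Phi_2x^{[n]})\big).\tag{4}$$

The roundings are drawn once, and the step size is one. The two matrices are described by $4bLN$ bits, which is $4b/(L-1)$ bits per entry of $\Phi$.

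### B. Main Results

*Restricted isometry.* Define

$$\Delta_s=\lambda^2\ell\,\frac{\sqrt s}{L}+\lambda^{7/2}\ell^{3/2}\,\frac{s}{L^{3/2}}.$$

**Theorem 1.** *For every $s\ge1$, the visibility matrix satisfies*

$$\delta_s(\Phi)\le C\Delta_s$$

*with probability at least $1-\eta$. The same holds for the scattering matrix $\Psi$.*

*Proof.* See Appendices C and D. ∎

For $2\le s\le L$ and $N\ge2M$, this matches Lemma 1(a) up to logarithmic factors. In that range a random array is essentially as good as any matrix with $M$ rows and unit columns.

**Corollary 1.** *There is a constant $c>0$ with the following property. If*

$$1\le s\le c\,\frac{(L/\ell)^{3/2}}{\lambda^{7/2}},\tag{5}$$

*then $\delta_{2s}(\Phi)\le1/25$ with probability at least $1-\eta$. On that event, (3) holds for all $x$ and $e$. The same is true of $\Psi$.*

*Proof.* The second term of $\Delta_s$ is at most $c$. The square of the first term equals the second term times $\sqrt{\lambda\ell/L}$, and (5) forces $\lambda\ell\le L$. Hence $\Delta_{2s}\le2\Delta_s\le2(c+\sqrt c)$. ∎

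*Independent blocks.* The next theorem explains the exponent $3/2$. For rank-one matrices and $\mu=1$, it is the bound of [9].

**Theorem 2.** *Let $G_1,\dots,G_L$ be independent random positive semidefinite $N\times N$ matrices. Suppose that their diagonal entries are at most $1$, and that their off-diagonal entries have mean zero and modulus at most $\mu$. Then, for $1\le s\le L^2$,*

$$\mathbb E_\ell\Big\|\sum_i\operatorname{off}(G_i)\Big\|_{(s)}\lesssim\sqrt{L\mu s\lambda^3\ell}+\mu s\lambda^3\ell.$$

*Proof.* See Appendix B. ∎

**Corollary 2 (MIMO radar).** *Let $U\in\mathbb C^{L\times N}$ and $V\in\mathbb C^{K\times N}$, with $K\le L$, be the steering matrices of two independent arrays satisfying (1). Let $0<\delta\le1$. If*

$$s\le c\,\delta^2\,\frac{L\sqrt K}{\lambda^3\ell^{3/2}},$$

*then the $LK\times N$ matrix with entries $U_{it}V_{jt}/\sqrt{LK}$ has $\delta_s\le\delta$ with probability at least $1-\eta$.*

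*Proof.* By Hoeffding's inequality, $\mu=\|\operatorname{off}(V^*V/K)\|_\infty\lesssim\sqrt{\ell/K}$ except with probability $e^{-\ell}$. Fix such a $V$ and put
$$(G_i)_{tr}=\overline{U_{it}}U_{ir}(V^*V/K)_{tr}.$$
These matrices satisfy the hypotheses of Theorem 2 and have unit diagonal. The Gram matrix in question is $L^{-1}\sum_iG_i$. Theorem 2 and Markov's inequality give the claim, with total failure probability $2e^{-\ell}\le\eta$. ∎

Since $L\sqrt K\ge(LK)^{3/4}$, this improves the order $(LK)^{1/2}$ of [3] for every division into transmitters and receivers.

*Performance at low precision.* Theorem 1 has a bilinear version, which controls the iteration (4).

**Theorem 3.** *Assume (5) with $c$ small enough, and let $b,b_y\ge1$. With probability at least $1-\eta$ over the array and $U^{(1)},U^{(2)}$, the following holds for every $x\in\mathbb C^N$ and $e\in\mathbb C^M$. With probability at least $1-\eta$ over the rounding of $y$, all iterates of (4) satisfy*

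$$\|x^{[n]}-x^s\|\le2^{-n}\|x^s\|+C(\epsilon_s+\epsilon_q),$$

*where*

$$\epsilon_s=\|x-x^s\|+\frac{\|x-x^s\|_1}{\sqrt s}+\|e\|,$$

$$\epsilon_q=2^{-b}\Big(\Delta_s+\sqrt{\ell/L}\Big)\|x^s\|+2^{-b_y}\sqrt{s\ell}\,\|y\|_\infty .$$

*If $y$ is not rounded, the last term and the second probability are not needed.*

*Proof.* See Appendix E. ∎

### C. Comparison with Earlier Guarantees: Discussion and Limitations

*On the number of antennas.* Coherence gives uniform recovery when $L\ge Cs\ell$. Corollary 1 needs only $L\ge Cs^{2/3}\ell\lambda^{7/3}$. In this range it also removes the factor $\sqrt s$ from the error bound of [2].

*On the quantization error.* With unit columns, the quantization term of [1] has order $2^{-b}\|x^s\|+2^{-b_y}\sqrt M\|y\|_\infty$. For $b=1$ this is as large as the signal. In Theorem 3, the relative error caused by the matrix tends to zero even for $b=1$, whenever $s$ is asymptotically smaller than the bound in (5).

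*Limitations.* We do not prove the RIP for $s$ near $L^2$, which is the full question raised in [2], and we do not claim that $3/2$ is the true exponent. Sources lie on a grid satisfying (1). The constants are not optimized, so the results do not certify an array as small as the 30-antenna station used in [1].

## IV. Conclusion

A random array of $L$ antennas is a restricted isometry on skies with up to $L^{3/2}$ sources, and its isometry constants are optimal up to $L$ sources. Both statements hold up to logarithmic factors. This verifies, well beyond the coherence bound, the hypothesis under which thresholding algorithms for interferometry are analyzed. Recovery in the same range survives one-bit rounding of the steering vectors. The main remaining question is whether the exponent $3/2$ can be raised to $2$.

## Appendix

### A. Preliminaries

Let $\varepsilon,\varepsilon'$ be independent vectors of independent random signs, and let $p\ge1$. We use the following standard facts.

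1. *Symmetrization* [13]. Independent centered vectors in a normed space satisfy $\mathbb E_p\|\sum X_i\|\le2\,\mathbb E_p\|\sum\varepsilon_iX_i\|$.
2. *Hoeffding and Hanson–Wright* [14]. Independent centered scalars with $|X_i|\le c_i$ satisfy $\mathbb E_p\sum X_i\lesssim(p\sum c_i^2)^{1/2}$. For a fixed matrix $A$, we have $\mathbb E_p(\varepsilon^TA\varepsilon')\lesssim\sqrt p\,\|A\|_F+p\|A\|$.
3. *Bernstein* [15]. Let $X_t$ be independent centered scalars or $L\times L$ matrices with $\|X_t\|\le\kappa$. Suppose that $\sum\mathbb EX_tX_t^*$ and $\sum\mathbb EX_t^*X_t$ have norm at most $\sigma^2$. Then $\|\sum X_t\|\lesssim\sigma\sqrt\lambda+\kappa\lambda$ except with probability $L^{-10}$.
4. *Maxima and tails.* We have $\mathbb E_p\max_{k\le n}|Y_k|\le n^{1/p}\max_k\mathbb E_pY_k$. Also, $|Y|\le e\,\mathbb E_\ell Y$ except with probability $e^{-\ell}\le\eta$.
5. *Schur* [16]. Positive semidefinite matrices satisfy $\|A\circ B\|\le(\max_iA_{ii})\|B\|$. The operator norm of any matrix is at most the largest $\ell_1$ norm of its rows and columns.

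In the rest of this subsection, $1\le s\le L^2$.

*A finite test set.* Let $\Sigma$ consist of the $s$-sparse vectors of norm at most $1$ whose real and imaginary parts are multiples of $1/(8\sqrt s)$. Truncation toward zero moves an $s$-sparse unit vector into $\Sigma$ by a distance less than $1/4$, without enlarging its support. Hence every Hermitian $A$ satisfies

$$\|A\|_{(s)}\le2\max_{x\in\Sigma}|x^*Ax|.\tag{6}$$

A coordinate takes at most $289s$ values. So at most $(1+289sN)^k\le e^{Ck\ell}$ vectors of $\Sigma$ are $k$-sparse.

*Sparsification.* Fix $1\le m\le s$ and $x\in\Sigma$ with support $S$. For $t\in S$, put
$$\pi_t=\min\{1,\ m(|x_t|^2+1/s)\}.$$
Independently for each $t\in S$, let $\tilde x_t=x_t/\pi_t$ with probability $\pi_t$. All other entries of $\tilde x$ are zero. The expected support size of $\tilde x$ is at most $2m$.

The error $\nu=\tilde x-x$ has independent centered entries, and $\nu_t=0$ if $\pi_t=1$. Otherwise $\mathbb E|\nu_t|^2\le|x_t|^2/\pi_t$ and $|\nu_t|\le|x_t|/\pi_t$. In both cases,

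$$\mathbb E|\nu_t|^2\le\frac1m,\qquad|\nu_t|\le\frac{\sqrt s}{m}.\tag{7}$$

Put $\theta=\sqrt{s\lambda/m}\ge1$. If $m\ge\lambda$ and $w$ is a fixed vector, Bernstein's inequality gives

$$\Big|\sum_t\nu_tw_t\Big|\lesssim\sqrt{\frac\lambda m}\,\|w_S\|+\frac{\lambda\sqrt s}{m}\|w_S\|_\infty\lesssim\theta\|w_S\|_\infty\tag{8}$$

except with probability $L^{-10}$.

*Labels.* Let $\tilde x=x+\nu$ and $\tilde x'=x+\nu'$ be two independent sparsifications. By Markov's inequality, both are $20m$-sparse with probability at least $4/5$. Any event of probability greater than $1/5$ therefore contains such a pair. We choose one and call it the *label* of $x$.

A nonzero entry $\tilde x_t$ is a function of $x_t$ alone. So, as $x$ ranges over $\Sigma$, there are at most $e^{Cm\ell}$ labels. Grouping vectors by their label partitions $\Sigma$.

**Lemma 2 (chaining).** *Let $(X_x)_{x\in\Sigma}$ be a process with $X_0=0$. Suppose that, for two pseudometrics $d_2,d_1$ and all $p\ge1$,*
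$$\mathbb E_p(X_x-X_z)\lesssim\sqrt p\,d_2(x,z)+p\,d_1(x,z).$$
*Suppose that $\Sigma$ has diameters at most $D_2$ and $D_1$ in these pseudometrics. Suppose also that, for each power of two $m\le s$, it has a partition into at most $e^{Cm\ell}$ cells of diameters at most $D_2/\sqrt m$ and $D_1/m$. Then*

$$\mathbb E_\ell\max_{x\in\Sigma}|X_x|\lesssim\lambda\big(D_2\sqrt\ell+D_1\ell\big).$$

*Proof.* Choose a representative in each cell. Join $0$ to $x$ through the representatives of the cells of $x$ for $m=1,2,4,\dots$. At scale $m$ there are at most $e^{C'm\ell}$ different links, with lengths $\lesssim D_2/\sqrt m$ and $\lesssim D_1/m$. The final link to $x$ obeys the same bounds at the last scale, because $|\Sigma|\le e^{Cs\ell}$.

Apply Fact 4 with $p=m\ell\ge\ell$. The largest increment at scale $m$ has $\mathbb E_\ell$ at most a constant times $D_2\sqrt\ell+D_1\ell$. There are $O(\lambda)$ scales. ∎

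### B. Proof of Theorem 2

Put $A_i=\operatorname{off}(G_i)$, $Z=\|\sum_iA_i\|_{(s)}$ and $q_i(x)=x^*A_ix$. Symmetrization and (6) give

$$\mathbb E_\ell Z\le4\,\mathbb E_\ell\max_{x\in\Sigma}\Big|\sum_i\varepsilon_iq_i(x)\Big|.\tag{9}$$

Condition on the $G_i$ and let $R^2=Z+2L$. We will apply Lemma 2 with $d_2(x,z)=\|q(x)-q(z)\|$ and $d_1=0$.

**(a) Deterministic bounds.** Let $x\in\Sigma$ have support $S$. Every eigenvalue $h$ of $(A_i)_{S,S}$ satisfies $|h|\le\mu s$. It also satisfies $h\ge-1$, because $G_i$ is positive semidefinite with diagonal at most $1$. Thus $|h|\le h+2$ and $h^2\le\mu s(h+2)$.

Expanding $x$ in eigenvectors gives
$$|q_i(x)|\le q_i(x)+2,\qquad \|(A_ix)_S\|^2\le\mu s\,(q_i(x)+2).$$
Since $\sum_iq_i(x)\le Z$, we obtain

$$\sum_i|q_i(x)|\le R^2,\qquad\|q(x)\|^2\le\sum_i\|(A_ix)_S\|^2\le\mu sR^2.\tag{10}$$

Set $D_2=CR\sqrt{\mu s\lambda}$. By (10), the diameter condition of Lemma 2 holds, and a single cell suffices when $m<\lambda$.

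**(b) Partitions for $m\ge\lambda$.** For two independent sparsifications of $x$,

$$\tilde x^*A_i\tilde x'-q_i(x)=\nu^*A_ix+x^*A_i\nu'+\nu^*A_i\nu'.$$

We have $\|A_ix\|_\infty\le\mu\sqrt s$. By the first bound in (8), each of the first two terms is at most a constant times $\sqrt{\lambda/m}\,\|(A_ix)_S\|+\mu\theta^2$.

For the third term, (8) gives $|(A_i\nu')_t|\lesssim\mu\theta$ for all $t\in S$. Conditioning on $\nu'$ and applying (8) to $\nu$ then gives $|\nu^*A_i\nu'|\lesssim\mu\theta^2$.

Over all $i$, we have used (8) at most $4L^3$ times, and $4L^{-7}<1/2$. So $x$ has a label satisfying

$$|\tilde x^*A_i\tilde x'-q_i(x)|\lesssim\mu\theta^2+\sqrt{\lambda/m}\,\|(A_ix)_S\|\qquad\text{for all }i.$$

Suppose that $x$ and $z$ share a label, and put $g_i=|q_i(x)-q_i(z)|$. Then $g_i\le C\mu\theta^2+r_i$, where the nonnegative numbers $r_i$ satisfy $\sum r_i^2\lesssim\mu\theta^2R^2$ by (10). Also $\sum g_i\le2R^2$ by (10). Therefore

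$$\sum_ig_i^2\le C\mu\theta^2\sum_ig_i+\sum_ir_ig_i\le2C\mu\theta^2R^2+\tfrac12\sum_ir_i^2+\tfrac12\sum_ig_i^2.$$

Hence $d_2(x,z)\lesssim R\theta\sqrt\mu$. This is the required bound $D_2/\sqrt m$.

**(c) Conclusion.** By Lemma 2, the conditional $\mathbb E_\ell$ of the maximum in (9) is $\lesssim R\sqrt{\mu s\lambda^3\ell}$. Averaging over the $G_i$ gives

$$\mathbb E_\ell Z\lesssim\sqrt{\mu s\lambda^3\ell}\,(\mathbb E_\ell Z+2L)^{1/2}.$$

Since $Z$ is bounded, solving this inequality proves the theorem. ∎

### C. Two Independent Arrays

Call a random vector $u\in\mathbb C^N$ *admissible* if $\|u\|_\infty\le1$ and $\mathbb E\,\overline{u_t}u_r=0$ for $t\ne r$. The zero vector is admissible.

**Lemma 3.** *Let $U,V\in\mathbb C^{L\times N}$ have $2L$ independent admissible rows in total, not necessarily identically distributed. Put $W=\operatorname{off}\big((U^*U)\circ(V^*V)\big)$. Then, for every $s\ge1$,*

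$$\mathbb E_\ell\|W\|_{(s)}\lesssim L^2\Delta_s.$$

*Proof.* Let $k=\lceil L/(\lambda^3\ell)\rceil$. In steps (a)–(d) we assume $s\le2k$, so that $s\le L^2$. Define

$$\Lambda=\max\{L,\ \|U^*U\|_{(s)},\ \|V^*V\|_{(s)}\}.$$

We claim that

$$\mathbb E_\ell\Lambda\lesssim L.\tag{11}$$

If $k=1$, then $\Lambda\le2L$. Otherwise $s\lambda^3\ell\le4L$, and (11) follows from Theorem 2, applied with $\mu=1$ to the rank-one Gram matrices of the rows.

**(a) Symmetrization.** Define the $L\times L$ matrices

$$f(x)=U\operatorname{diag}(x)V^T,\qquad P(x)=f(x)\circ\overline{f(x)}.$$

Let $G_{ij}$ be the $N\times N$ matrix with entries $\overline{U_{it}V_{jt}}\,U_{ir}V_{jr}$. Then $W=\sum_{i,j}\operatorname{off}(G_{ij})$ and $x^*G_{ij}x=P(x)_{ij}$.

The matrix $\operatorname{off}(G_{ij})$ has mean zero given $U$, and also given $V$. We may therefore symmetrize first in $i$ and then in $j$:

$$\mathbb E_\ell\|W\|_{(s)}\le4\,\mathbb E_\ell\Big\|\sum_{i,j}\varepsilon_i\varepsilon_j'\operatorname{off}(G_{ij})\Big\|_{(s)}.$$

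The diagonal entries of $\sum\varepsilon_i\varepsilon'_jG_{ij}$ are $(\sum_i\varepsilon_i|U_{it}|^2)(\sum_j\varepsilon'_j|V_{jt}|^2)$. By Facts 2 and 4, their largest modulus has $\mathbb E_\ell\lesssim\ell L$. Using (6), we obtain

$$\mathbb E_\ell\|W\|_{(s)}\lesssim\ell L+\mathbb E_\ell\max_{x\in\Sigma}|\varepsilon^TP(x)\varepsilon'|.\tag{12}$$

Condition on $U$ and $V$. By the Hanson–Wright inequality, the increment condition of Lemma 2 holds with
$$d_2(x,z)=\|P(x)-P(z)\|_F,\qquad d_1(x,z)=\|P(x)-P(z)\|.$$
We verify its other hypotheses with

$$D_2=C\Lambda\sqrt{s\lambda},\qquad D_1=C\Lambda\lambda\sqrt s.\tag{13}$$

**(b) Deterministic bounds.** Let $x\in\Sigma$ have support $S$. Each row of $f(x)$ is the image under $V$ of an $s$-sparse vector of norm at most $1$. Each column is such an image under $U$. All rows and columns of $f(x)$ therefore have squared norm at most $\Lambda$. Together with $\|f(x)\|_\infty\le\sqrt s$ and Fact 5, this gives

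$$\|f(x)\|_F\le\Lambda,\qquad\|P(x)\|_F\le\Lambda\sqrt s,\qquad\|P(x)\|\le\Lambda.\tag{14}$$

These bounds give the diameter conditions. They also show that one cell suffices for $m<\lambda$, and that the condition on $d_1$ is automatic for $m<\sqrt s$. Finally, every $z$ supported in $S$ satisfies

$$\|f(z)\|\le\|U_S\|\,\|V_S\|\,\|z\|_\infty\le\Lambda\|z\|_\infty,\tag{15}$$

where $U_S,V_S$ are the submatrices with columns in $S$.

**(c) Entrywise multiplication by the sparsification error.** Let $T$ be a fixed $L\times L$ matrix whose rows and columns have norm at most $\rho$. We claim that

$$\|T\circ f(\nu)\|\lesssim\rho\sqrt{\frac{\Lambda\lambda}{m}}+\frac{\lambda\sqrt s}{m}\|T\|\tag{16}$$

except with probability $L^{-10}$.

Let $E_t$ and $F_t$ be the diagonal matrices formed from column $t$ of $U$ and of $V$. They are contractions, and
$$T\circ f(\nu)=\sum_{t\in S}X_t,\qquad X_t=\nu_tE_tTF_t.$$
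By (7), we have $\|X_t\|\le\sqrt s\,\|T\|/m$ and

$$\sum_t\mathbb EX_tX_t^*\preceq\frac1m\sum_{t\in S}E_tTT^*E_t^*=\frac1m\,(TT^*)\circ(U_SU_S^*).$$

By Schur's inequality, the right side has norm at most $\rho^2\Lambda/m$. The same argument, with the columns of $T$ and the matrix $V_S$, bounds $\sum_t\mathbb EX_t^*X_t$. Bernstein's inequality now gives (16).

**(d) Partitions for $m\ge\lambda$.** Applying (8) to every entry gives

$$\|f(\nu)\|_\infty\lesssim\theta,\qquad\|f(\nu')\|_\infty\lesssim\theta.\tag{17}$$

Suppose in addition that $m\ge\sqrt s$. We have the identity

$$f(\tilde x)\circ\overline{f(\tilde x')}-P(x)=f(\nu)\circ\overline{f(\tilde x')}+f(x)\circ\overline{f(\nu')}.$$

Condition on a value of $\nu'$ that satisfies (17). The rows and columns of $f(\tilde x')$ then have norm at most $\sqrt\Lambda+C\theta\sqrt L\lesssim\theta\sqrt\Lambda$. By (7) we have $\|\tilde x'\|_\infty\le2$, so (15) gives $\|f(\tilde x')\|\le2\Lambda$. The matrix $f(x)$ obeys the same two bounds.

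Apply (16) to $\nu$ with $T=\overline{f(\tilde x')}$. Separately, without conditioning, apply it to $\nu'$ with $T=\overline{f(x)}$. Since $\theta\sqrt{\lambda/m}=\lambda\sqrt s/m$, we get

$$\big\|f(\tilde x)\circ\overline{f(\tilde x')}-P(x)\big\|\lesssim\frac{\Lambda\lambda\sqrt s}{m}.\tag{18}$$

The total failure probability is at most $(2L^2+2)L^{-10}<1/2$. So each $x$ has a label satisfying (17), and also (18) if $m\ge\sqrt s$.

Let $x$ and $z$ share a label. By (14) and (17),

$$d_2(x,z)\le\|f(x)-f(z)\|_\infty\big(\|f(x)\|_F+\|f(z)\|_F\big)\lesssim\theta\Lambda.$$

By (18), or by (14) when $m<\sqrt s$, we also have $d_1(x,z)\lesssim\Lambda\lambda\sqrt s/m$. This verifies the hypotheses of Lemma 2 with the values (13). Combining that lemma with (11) and (12) yields

$$\mathbb E_\ell\|W\|_{(s)}\lesssim\lambda^2\ell L\sqrt s\qquad(s\le2k).\tag{19}$$

**(e) Larger sparsity.** Let $s>2k$. Split any set $S$ of size at most $s$ into at most $\lceil s/k\rceil$ parts of size at most $k$. Every resulting block of $W_{S,S}$ has norm at most $\|W\|_{(2k)}$. Hence $\|W\|_{(s)}\le\lceil s/k\rceil\,\|W\|_{(2k)}$, and (19) gives

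$$\mathbb E_\ell\|W\|_{(s)}\lesssim\frac{\lambda^2\ell Ls}{\sqrt k}\le\lambda^{7/2}\ell^{3/2}s\sqrt L.$$

Together with (19), this proves the lemma. ∎

### D. Proof of Theorem 1

We prove a bilinear statement that also covers quantized matrices.

**Lemma 4.** *Let $(u_i,u_i',v_i,v_i')$, $1\le i\le L$, be independent copies of a quadruple $(u,u',v,v')$ of random vectors with entries of modulus at most $1$. Suppose that $\mathbb E\,\overline{w_t}w'_r=0$ for $t\ne r$ whenever $w,w'\in\{u,u'\}$ or $w,w'\in\{v,v'\}$. Define*

$$A_{tr}=\frac1M\sum_{i\ne j}\overline{u_{it}}u'_{ir}\,\overline{v_{jt}}v'_{jr}.$$

*Then*

$$\mathbb E_\ell\|\operatorname{off}(A)\|_{(s)}\lesssim\Delta_s,\qquad\mathbb E_\ell\max_t|A_{tt}-\mathbb EA_{tt}|\lesssim\sqrt{\ell/L}.$$

*Proof.* For each fourth root of unity $\omega$, the vector $w^\omega=(u+\omega u')/2$ is admissible, and
$$\overline{u_t}u_r'=\sum_\omega\bar\omega\,\overline{w^\omega_t}w^\omega_r.$$
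The same holds for $v,v'$. At the cost of a factor $16$, it suffices to prove the first bound when $u=u'$ and $v=v'$.

For $J\subseteq\{1,\dots,L\}$, let $U_J$ have rows $u_i$ for $i\in J$ and zero rows otherwise. Let $V_J$ have rows $v_j$ for $j\notin J$ and zero rows otherwise. For fixed $J$, these $2L$ rows are independent and admissible. Let $W_J$ be the corresponding matrix of Lemma 3.

A pair $i\ne j$ has $i\in J$ and $j\notin J$ for one quarter of all sets $J$. Therefore

$$M\operatorname{off}(A)=4\cdot2^{-L}\sum_JW_J.$$

Lemma 3 and the triangle inequality give the first bound.

For the diagonal, put $\xi_i=\overline{u_{it}}u'_{it}$ and $\zeta_i=\overline{v_{it}}v'_{it}$. Then $\mathbb EA_{tt}=\mathbb E\xi_1\,\mathbb E\zeta_1$. Moreover, $A_{tt}$ differs from the product of the two sample means by at most $2/(L-1)$. Facts 2 and 4 give the second bound. ∎

Write $\varphi=(\varphi_t(a))_t$. For the visibility matrix, take $u=u'=\varphi$ and $v=v'=\bar\varphi$. Then $A=\Phi^*\Phi$ has unit diagonal, so $\mathbb E_\ell\,\delta_s(\Phi)\lesssim\Delta_s$.

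For the scattering matrix, take all four vectors equal to $\varphi$. Then

$$\Psi^*\Psi-I=\frac M{L^2}\operatorname{off}(A)+\frac1{L^2}\operatorname{off}(B),\qquad B_{tr}=\sum_i\overline{\varphi_t(a_i)^2}\,\varphi_r(a_i)^2.$$

The off-diagonal entries of $B$ are sums of independent centered terms of modulus one. By Facts 2 and 4,
$$\mathbb E_\ell\|\operatorname{off}(B)\|_{(s)}\le s\,\mathbb E_\ell\|\operatorname{off}(B)\|_\infty\lesssim s\sqrt{\ell L}\le L^2\Delta_s.$$
Hence $\mathbb E_\ell\,\delta_s(\Psi)\lesssim\Delta_s$ as well. The tail bound in Fact 4 proves Theorem 1. ∎

### E. Proof of Theorem 3

**(a) Matrix estimates.** Put $D=U-U^{(2)}$ and $\Delta'=\Delta_s+\sqrt{\ell/L}$. The entries of $U^{(1)}$ and $U^{(2)}$ have modulus at most $\sqrt2$, and $\|D\|_\infty\lesssim2^{-b}$.

Given the positions, the roundings of different pixels are independent. The conditional means of $U^{(1)},U^{(2)},D$ are $U,U,0$. By (1), the rows of $U,U^{(1)},U^{(2)},D$ therefore satisfy all orthogonality conditions of Lemma 4, and so do their conjugates. Independence of the two roundings also gives

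$$\mathbb E\,\overline{U^{(1)}_{it}}U^{(2)}_{it}=1,\qquad\mathbb E\,\overline{U^{(1)}_{it}}D_{it}=0.$$

Thus $\Phi_1^*\Phi_2$ has mean $I$. Next, the identity

$$U_{ir}\overline{U_{jr}}-U^{(2)}_{ir}\overline{U^{(2)}_{jr}}=D_{ir}\overline{U_{jr}}+U^{(2)}_{ir}\overline{D_{jr}}$$

writes $\Phi_1^*(\Phi-\Phi_2)$ as a sum of two mean-zero matrices of the form in Lemma 4. Each contains one factor $D$.

Apply Lemma 4 at order $3s$ after rescaling the vectors, and note that $\Delta_{3s}\le3\Delta_s$. By Fact 4, with probability at least $1-\eta$,

$$\delta_{3s}(\Phi)+\|\Phi_1^*\Phi_2-I\|_{(3s)}+\|\operatorname{off}(\Phi_1^*\Phi_1)\|_{(3s)}+2^b\|\Phi_1^*(\Phi-\Phi_2)\|_{(3s)}\le C\Delta'.\tag{20}$$

Condition (5) gives $\Delta_s\le c+\sqrt c$ and $\ell/L\le c^{2/3}$. We choose $c$ so that $C\Delta'\le1/4$. The diagonal of $\Phi_1^*\Phi_1$ is at most $4$, so (20) also gives $\|\Phi_1^*\Phi_1\|_{(3s)}\le5$. The event (20) does not depend on $x$ or $e$.

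**(b) The observation.** Fix $x$ and $e$, and put $e'=y-\Phi x^s$. By [17, Proposition 3.5], every vector $z$ satisfies
$$\|\Phi z\|\le\sqrt{1+\delta_s}\,\big(\|z\|+\|z\|_1/\sqrt s\big).$$
Hence $\|e'\|\lesssim\epsilon_s$.

Each coordinate of $\Phi_1^*(\hat y-y)$ is a sum of $M$ independent centered terms of modulus $\lesssim2^{-b_y}\|y\|_\infty/\sqrt M$. By Facts 2 and 4, with probability at least $1-\eta$,

$$\|\Phi_1^*(\hat y-y)\|_\infty\lesssim2^{-b_y}\sqrt\ell\,\|y\|_\infty.\tag{21}$$

**(c) The recursion.** We follow the usual analysis of IHT [18]. Let $r^{[n]}=x^{[n]}-x^s$, and let $z$ be the argument of $H_s$ in (4). Then

$$z-x^s=(I-\Phi_1^*\Phi_2)r^{[n]}+\Phi_1^*(\Phi-\Phi_2)x^s+\Phi_1^*e'+\Phi_1^*(\hat y-y).$$

Let $S$ be the union of the supports of $x^{[n+1]}$ and $x^s$. The vector $x^{[n+1]}$ is a best $s$-term approximation of $z_S$, so $\|r^{[n+1]}\|\le2\|(z-x^s)_S\|$. The union of $S$ with the support of $r^{[n]}$ has at most $3s$ elements. Applying (20) and (21) to the four terms gives

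$$\|r^{[n+1]}\|\le\tfrac12\|r^{[n]}\|+C(\epsilon_s+\epsilon_q).$$

Since $r^{[0]}=-x^s$, summing the geometric series proves the theorem. ∎
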